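# Spurious identifiability in chemical Langevin equations with unobserved intermediates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction networks are often calibrated through the chemical Langevin equation, a diffusion approximation to the underlying Markov jump process. We ask whether the approximation can identify parameters that the jump process cannot, and show that it can. We consider mass-action networks with one observed species and any number $m$ of unobserved intermediates. For ergodic jump processes at stationarity, we determine an exhaustive set of identifiable parameter combinations. For the Langevin equation, with generic rate constants and no conservation law, we prove that the law of the observed species determines the entire generator, up to relabelling, among networks with at most $m$ intermediates. Among at most bimolecular networks, it determines every rate constant. In the fully connected monomolecular network, for example, the Langevin equation generically identifies all $m^2+3m+2$ rate constants, whereas the stationary jump process identifies only $2m+2$ combinations. For generic open monomolecular networks, the same artefact appears in finitely many moments of every Kramers–Moyal truncation of order at least two, sampled at any interval short enough to avoid aliasing.

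## 1 Introduction

Fluctuations in molecule numbers carry information about kinetics that population averages do not. The standard description of these fluctuations is a Markov jump process. Since inference for this process is expensive, it is commonly replaced by the chemical Langevin equation (CLE) [1], including in experiments where only some species are measured [2, 3]. Structural identifiability, the question of whether ideal data determine the parameters, is then also assessed for the CLE [4–6].

When all species are observed, the effect of this replacement is understood. Enciso, Erban and Kim [7] show that the jump process determines the network and its rate constants, provided that enough states are accessible. Faul, Hoessly and Xia [8] characterise identifiability for the CLE and give examples in which it fails. In that setting the approximation can only lose information.

Less is known under partial observation. Browning, Chappell, Rahkooy, Loman and Baker [6] develop an exact moment-based method for two-dimensional near-linear stochastic differential equations. They apply it to the CLE of a dimerisation network whose dimer is unobserved, and find all six rate constants to be locally identifiable. They note that the corresponding jump process had not been analysed, and they do not expect their method to scale well beyond one unobserved variable. Their example prompts a question that, to our knowledge, has not been asked: *if a parameter is identifiable in a partially observed CLE, must it be identifiable in the network that the CLE approximates?*

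In this work, we show that it need not be. We first, in Section 2, extend their example to networks with arbitrary mass-action kinetics for the observed species and any number of unobserved intermediates, in the sense of Feliu and Wiuf [9]. In Section 3, we determine what the jump process identifies at stationarity. This step builds on the known representation of intermediates by delays [10, 11], and parallels the theory of aggregated Markov models [12, 13].

Our main result, in Section 4, is that hiding the intermediates costs the CLE nothing beyond their labels. It holds for generic rates, in the absence of conservation laws, and in comparison with networks of no greater size. The proof starts from the fact that quadratic variation reveals a function of the hidden state, which is familiar in filtering [14], and then follows the spirit of the state isomorphism method [15]. We find that the example of [6] is exceptional. Its two descriptions agree, but they cease to do so if the dimer is replaced by an isomer, or is given a second conformation. Finally, in Section 5, we show for generic open monomolecular networks that the discrepancy survives both discrete sampling and higher-order truncation of the master equation.

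## 2 Preliminaries

We consider an observed species $X$ and unobserved intermediates $Y_1,\dots,Y_m$, subject to
$$
cX\xrightarrow{k_{cn}}nX,\qquad cX\xrightarrow{b_{cj}}Y_j,\qquad Y_i\xrightarrow{g_{ij}}Y_j,\qquad Y_i\xrightarrow{d_{in}}nX, \tag{1}
$$
where $c,n\in\{0,\dots,q\}$, $0X=\varnothing$, and the two sides of each reaction differ. A *network* $\theta$ is a choice of non-negative rate constants, with zero denoting an absent reaction. We write $b_c=(b_{cj})_j$ and $d_n=(d_{in})_i$, and form the matrix $G=(g_{ij})$ with
$$
g_{ii}=-\sum_{j\ne i}g_{ij}-\sum_n d_{in}.
$$

We assume throughout that a sequence of reactions leads from each $Y_i$ to some $nX$ with $n\ge1$, since otherwise $Y_i$ has no influence on $X$. It follows that $e^{Gt}\to0$, and that $G-D$ is invertible for every non-negative diagonal matrix $D$. Quantities belonging to a second network $\tilde\theta$ carry a tilde. For a given set of reactions, *generic* means outside a proper algebraic subset of the rate constants.

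Each reaction $r$ has a reaction vector $\nu_r\in\mathbb Z^{m+1}$. In the jump process, its propensity is its rate constant multiplied by $y_i$ or by $(x)_c=x(x-1)\cdots(x-c+1)$, according to its reactant. The CLE for $z=(x,y)$ is
$$
\mathrm dz=\sum_r\nu_r\lambda_r(z)\,\mathrm dt+\sum_r\nu_r\sqrt{\lambda_r(z)}\,\mathrm dW_r, \tag{2}
$$
where the propensities $\lambda_r$ use $x^c$ in place of $(x)_c$. (Our proofs also apply to a CLE that retains $(x)_c$, if we restrict to $x>q-1$ and compare coefficients in that basis.) With $\partial_r=\nu_r\cdot\nabla$, the generator and its carré du champ are
$$
L=\sum_r\lambda_r\left(\partial_r+\tfrac12\partial_r^2\right),\qquad \Gamma(\varphi,\psi)=\sum_r\lambda_r\,(\partial_r\varphi)(\partial_r\psi).
$$

Solutions of (2) may reach the boundary of the orthant. The following definition makes our results independent of how this is handled.

**Definition 2.1.** A *Langevin solution* is a continuous process $z$ on $[0,T]$ that starts almost surely in some open set $O\subset(0,\infty)^{m+1}$ and solves (2) until it first leaves $O$. Its initial distribution, and its behaviour after leaving $O$, are otherwise arbitrary.

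As in [6], a function of the parameters is *globally structurally identifiable* if the law of the observed trajectory determines it.

For example, consider the network of [6] with the dimer replaced by an isomer,
$$
X\underset{\beta}{\overset{\alpha}{\rightleftharpoons}}Y,\qquad \varnothing\underset{\delta}{\overset{\gamma}{\rightleftharpoons}}Y,\qquad \varnothing\underset{\zeta}{\overset{\varepsilon}{\rightleftharpoons}}X .
$$
By Theorem 3.1 below, the stationary jump process identifies exactly
$$
\left\{\alpha+\zeta,\ \ \beta+\delta,\ \ \alpha\beta,\ \ \varepsilon+\frac{\beta\gamma}{\beta+\delta}\right\}.
$$
It therefore cannot distinguish $(\alpha,\beta,\gamma,\delta,\varepsilon,\zeta)=(1,2,3,1,1,2)$ from $(2,1,3,2,2,1)$. In the CLE, however, the path of $x$ reveals its rate of quadratic variation, $s=\varepsilon+(\alpha+\zeta)x+\beta y$. It then reveals the rate of covariation of $x$ with $s$, which is
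$$
\Gamma(x,s)=(\alpha+\zeta-\beta)s+\beta\zeta x+\beta\varepsilon .
$$
This equals $s+4x+2$ for the first parameter set and $2s+x+2$ for the second. Since $s>3x$ for both, an arbitrarily short Langevin path distinguishes them.

## 3 Partially observed jump processes

We begin with the exact description. Define the *effective rates* and *return kernels*
$$
a_{cn}=\begin{cases}k_{cn},& c,n\ge1,\\ k_{cn}+b_c^\intercal(-G)^{-1}d_n,& c=0\text{ or }n=0,\end{cases}\quad(c\neq n),\qquad
H_{cn}(t)=b_c^\intercal e^{Gt}d_n\quad(c,n\ge1).
$$
We call an initial condition *rested* if $X(0)$ is fixed and the $Y_i(0)$ are independent Poisson variables with mean vector $\bar y=(-G^\intercal)^{-1}b_0$. This describes the addition of $X$ to an equilibrated background. We call the jump process *ergodic* if it is irreducible and positive recurrent on $\mathbb N_0^{m+1}$. Explosive processes are considered up to their explosion time.

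**Theorem 3.1.** *Let $\theta$ and $\tilde\theta$ be networks, possibly with different numbers of intermediates, and suppose that $a_{0n}>0$ for some $n$. The trajectories of $X$ from rested initial conditions with a common $X(0)$ have the same law if and only if $(a,H)=(\tilde a,\tilde H)$. If both processes are ergodic, the same is true of their stationary trajectories.*

*Proof.* We prove sufficiency here and necessity in Appendix A.1. Molecules of the intermediates evolve independently, so we may draw the itinerary of each when it is created. A molecule created as $Y_j$ exits into $nX$ after time $t$ with density $(e^{Gt}d_n)_j$. Nothing else about its itinerary affects $X$.

For $c\ge1$, we split the reactions $cX\to Y_j$ according to the fate of the new molecule. Those that end in $\varnothing$ have total rate $(X)_c\,b_c^\intercal(-G)^{-1}d_0$, and act on $X$ exactly as $cX\to\varnothing$ does.

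For $c=0$, we generate the rested initial condition by running the reactions $\varnothing\to Y_j$ from time $-\infty$. By the marking and displacement theorems for Poisson processes, the exits of these molecules into the complexes $nX$ form independent Poisson processes of rates $b_0^\intercal(-G)^{-1}d_n$ (cf. [16]). They act on $X$ exactly as $\varnothing\to nX$ does.

Thus $X$ has the following *delay description*.

1. At rate $a_{cn}(X)_c$, it jumps by $n-c$.
2. At rate $(X)_cH_{cn}(t)\,\mathrm dt$, it jumps by $-c$ and schedules a jump of $+n$ after a delay in $\mathrm dt$.

This description involves only $(a,H)$. In the ergodic case, the law of $X(t+\cdot)$ converges to the stationary law as $t\to\infty$, so the latter also depends only on $(a,H)$. ∎

If the initial Poisson mean is some other vector $y_0$, the only change to the delay description is that $a_{0n}$ gains the transient term $(y_0-\bar y)^\intercal e^{Gt}d_n$.

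## 4 Partially observed Langevin equations

We now turn to the CLE. Write $f\circ h$ for the entrywise product on $\mathbb R^m$, and set
$$
u=\sum_n n\,d_n,\qquad w=\sum_n n^2d_n,\qquad f*h=G(f\circ h)-f\circ Gh-h\circ Gf .
$$
Explicitly, $(f*h)_i=\sum_{j\ne i}g_{ij}(f_j-f_i)(h_j-h_i)+f_ih_i\sum_nd_{in}$. Summing over the reactions in (1) gives
$$
\begin{aligned}
\Gamma(x,x)&=w\cdot y+(\text{a polynomial in }x),\\
\Gamma(x,f\cdot y)&=-(u\circ f)\cdot y-\textstyle\sum_c c\,(b_c\cdot f)\,x^c,\\
\Gamma(f\cdot y,h\cdot y)&=(f*h)\cdot y+\textstyle\sum_c b_c\cdot(f\circ h)\,x^c,\\
L(f\cdot y)&=(Gf)\cdot y+\textstyle\sum_c(b_c\cdot f)\,x^c .
\end{aligned}\tag{3}
$$
Let $V$ be the smallest subspace of $\mathbb R^m$ that contains $w$ and is closed under $*$ and under $f\mapsto u\circ f$.

**Definition 4.1.** A network with $m\ge1$ is *regular* if

- (R1) its reaction vectors span $\mathbb R^{m+1}$;
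- (R2) $V=\mathbb R^m$;
- (R3) no eigenvalue of $G$ is the sum of two, possibly equal, eigenvalues of $G$.

Condition (R1) says that there is no conservation law, and holds whenever $X\to\varnothing$ is present. Conditions (R2) and (R3) are automatic for $m=1$. They hold generically for every set of reactions that satisfies our standing assumption (Appendix A.2).

**Theorem 4.2.** *Let $\theta$ be regular, and let $\tilde\theta$ be any network with $\tilde m\le m$. Let $z$ and $\tilde z$ be Langevin solutions of the two networks on $[0,T]$, where $T>0$. If $x$ and $\tilde x$ have the same law, then $\tilde m=m$ and, after relabelling the intermediates, $\tilde L=L$. If both networks have $q\le2$, then $\tilde\theta=\theta$ after this relabelling.*

The second network need not be regular, and need not share the reactions or initial distribution of the first. If both are regular, the restriction $\tilde m\le m$ can be dropped by exchanging their roles. We prove the theorem in Sections 4.1 and 4.2.

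### 4.1 Recovery of the hidden state

We first show that the two models differ by an affine change of variables.

**Step 1: a polynomial correspondence.** Realise $z$ and $\tilde z$ on one probability space with $x=\tilde x$, by drawing $y$ and $\tilde y$ conditionally independently given this common path. Let $\tau>0$ be the minimum of $T$ and the two exit times in Definition 2.1.

For polynomials $\varphi$ and $\psi$, the dyadic sums of products of increments of $\varphi(z)$ and $\psi(z)$ over $[0,t]$ converge in probability to $\int_0^t\Gamma(\varphi,\psi)(z)\,\mathrm ds$ on the event that $z$ has not left $O$ by time $t$. This is a property of the law of $z$ alone, so it holds in our coupling, as does its counterpart for $\tilde z$. It has two consequences.

First,
$$
\text{a polynomial that almost surely vanishes along }z\text{ on some initial time interval is zero.} \tag{4}
$$
Indeed, if $\varphi$ vanishes in this way, so does $\Gamma(\varphi,\varphi)=\sum_r\lambda_r(\partial_r\varphi)^2$. By positivity, so does each $\partial_r\varphi$, and by (R1) so does each partial derivative of $\varphi$. If $\varphi\neq0$, iteration leads to a non-zero constant, a contradiction.

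Second, the pairs $(\varphi,\tilde\varphi)$ with $\varphi(z)=\tilde\varphi(\tilde z)$ almost surely on $[0,\tau)$ form an algebra closed under the componentwise operation $(\Gamma,\tilde\Gamma)$. Let $\mathcal A$ be its smallest subalgebra that contains $(1,1)$ and $(x,x)$ and is closed under this operation. By (3), and because $\Gamma$ is a derivation in each argument, the two projections of $\mathcal A$ are
$$
\mathbb R[x,V\cdot y]=\mathbb R[x,y]\qquad\text{and}\qquad\mathbb R[x,\tilde V\cdot\tilde y].
$$
By (4), $(\varphi,0)\in\mathcal A$ implies $\varphi=0$. Thus $\mathcal A$ defines a surjective algebra homomorphism
$$
\Phi:\mathbb R[x,\tilde V\cdot\tilde y]\to\mathbb R[x,y],\qquad \Phi x=x,\qquad \Phi\tilde\Gamma(\tilde\varphi,\tilde\psi)=\Gamma(\Phi\tilde\varphi,\Phi\tilde\psi). \tag{5}
$$

**Step 2: the correspondence is affine.** Let $E=\Phi(\tilde V\cdot\tilde y)$. This space is finite-dimensional, and (3) and (5) give
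$$
\Gamma(E,E)\subset E+\mathbb R[x],\qquad\Gamma(x,E)\subset E+\mathbb R[x]. \tag{6}
$$
Write $\deg$ for the degree in $y$, and let $p$ be the largest degree in $E$. Since $\Phi(\tilde w\cdot\tilde y)\in w\cdot y+\mathbb R[x]$ and $w\ne0$, we have $p\ge1$.

For $\varphi\in E$, the sum $\sum_r\lambda_r(\partial_r\varphi)^2$ has degree at most $p$. Its terms are non-negative on the orthant, so their leading parts cannot cancel. Hence, for every reaction present,
$$
\deg\lambda_r+2\deg\partial_r\varphi\le p. \tag{7}
$$
If $\deg\varphi=p$, some $\partial\varphi/\partial y_j$ has degree $p-1$. By (R1) it is a linear combination of the $\partial_r\varphi$, so $p-1\le p/2$ and $p\le2$. Since $\deg\lambda_r\in\{0,1\}$, (7) now gives $\deg(\lambda_r\partial_r\varphi)\le1$, and therefore
$$
\deg\Gamma(x,\varphi)\le1\quad\text{for all }\varphi\in E. \tag{8}
$$

Suppose that $\varphi=f\cdot y+\rho(x)$ belongs to $E$. By (3) and (6), $E$ also contains an element
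$$
\varphi_1=\rho'(x)\,w\cdot y-(u\circ f)\cdot y+\rho_1(x).
$$
The part of $\Gamma(x,\varphi_1)$ of degree two is $\rho''(x)(w\cdot y)^2$, so (8) forces $\rho''=0$. Thus every element of $E$ of the form $f\cdot y+\rho(x)$ is affine.

In particular, $\Phi(\tilde w\cdot\tilde y)$ is affine. Moreover, $\Gamma$ applied to two affine functions has the form $f\cdot y+\rho(x)$. The subspace of those $v\in\tilde V$ for which $\Phi(v\cdot\tilde y)$ is affine is therefore closed under the operations defining $\tilde V$, and so equals $\tilde V$. We may write
$$
\Phi(v\cdot\tilde y)=(Pv)\cdot y+(\xi\cdot v)\,x+\eta\cdot v . \tag{9}
$$
As $\Phi$ is surjective, so is $P:\tilde V\to\mathbb R^m$. Since $\dim\tilde V\le\tilde m\le m$, we conclude that $\tilde m=m$, that $\tilde V=\mathbb R^m$, and that $P$ is invertible. In particular, $\tilde z=F(z)$ on $[0,\tau]$ for an invertible affine map $F$.

**Step 3: the drifts correspond.** Let $B$ be a bounded open set with closure in $O\cap F^{-1}(\tilde O)$. Let $\sigma$ be the exit time of $z$ from $B$, capped at $T$. Then $\sigma\le\tau$, so $\sigma$ is also the capped exit time of $\tilde z$ from $F(B)$, and the two stopped processes generate the same filtration.

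For affine $\tilde\varphi$ and $\varphi=\Phi\tilde\varphi$, the process
$$
\varphi(z(t\wedge\sigma))-\varphi(z(0))-\int_0^{t\wedge\sigma}\chi(z)\,\mathrm ds
$$
is a martingale in this filtration both for $\chi=L\varphi$ and for $\chi=\Phi\tilde L\tilde\varphi$. The difference is a continuous martingale of finite variation, and so vanishes. Letting $B$ increase to $O\cap F^{-1}(\tilde O)$, which almost surely contains $z(0)$, and applying (4), we obtain
$$
\Phi\tilde L\tilde\varphi=L\Phi\tilde\varphi\quad\text{for all affine }\tilde\varphi. \tag{10}
$$

### 4.2 Recovery of the species

An affine change of variables may still mix the species. The relationship between drift and noise in a CLE rules this out.

**Lemma 4.3.** *Suppose that $\theta$ satisfies (R3). Let $\Phi$ be a substitution of the form (9), with $\Phi x=x$ and $P$ invertible, that satisfies the identities in (5) and (10) for affine arguments. Then $\xi=\eta=0$ and $P$ is a permutation matrix.*

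*Proof.* Let $\mu_1$ and $\mu_2$ be the coefficients of the monomial $x$ in $Lx$ and $\Gamma(x,x)$. Each reaction with reactant $X$ contributes to $\mu_1+\mu_2$ its rate constant times $\ell(\ell+1)$, where the integer $\ell$ is its net change in $X$. Hence $\mu_1+\mu_2\ge0$.

We compare coefficients of the monomial $x$ in (10) for $v\cdot\tilde y$, and in (5) for the pair $(x,v\cdot\tilde y)$:
$$
\begin{aligned}
b_1\cdot Pv+\mu_1\,\xi\cdot v&=\xi\cdot\tilde Gv+\tilde b_1\cdot v,\\
-b_1\cdot Pv+\mu_2\,\xi\cdot v&=-\xi\cdot(\tilde u\circ v)-\tilde b_1\cdot v .
\end{aligned}
$$
Adding gives $\xi^\intercal\big(\tilde G-\operatorname{diag}\tilde u-(\mu_1+\mu_2)I\big)=0$. The matrix is invertible, so $\xi=0$.

Comparing the terms linear in $y$ now gives $P\tilde G=GP$ and $P(v\,\tilde*\,v')=Pv*Pv'$. By the definition of $*$, the bilinear map
$$
R(f,h)=f\circ h-P\big(P^{-1}f\circ P^{-1}h\big)
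$$
then satisfies $GR(f,h)=R(Gf,h)+R(f,Gh)$. As a linear map on $\mathbb R^m\otimes\mathbb R^m$, it solves the Sylvester equation
$$
GR=R\,(G\otimes I+I\otimes G).
$$
The two spectra are disjoint by (R3), so $R=0$. Thus $P$ is an automorphism of the algebra $(\mathbb R^m,\circ)$. It permutes the minimal idempotents, which are the coordinate vectors.

After relabelling, we have $P=I$, $\tilde G=G$ and $\Phi\tilde y_j=y_j+\eta_j$. By (3), both networks satisfy $\Gamma(y_j,y_j)-Ly_j=-2g_{jj}y_j$. Applying $\Phi$ to the identity for $\tilde\theta$ gives $g_{jj}\eta_j=0$, and so $\eta=0$. ∎

*Proof of Theorem 4.2.* By Section 4.1 and Lemma 4.3, the drifts and diffusion matrices agree after relabelling, so $\tilde L=L$. By (3), the generator determines $G$, every $b_c$, and the three vectors $\sum_nd_n=-G\mathbf 1$, $u$ and $w$. For $q\le2$, these three determine $d_0$, $d_1$ and $d_2$.

The coefficients of $x^c$ in $Lx$ and $\Gamma(x,x)$ then determine $\sum_nk_{cn}(n-c)$ and $\sum_nk_{cn}(n-c)^2$. For $q\le 2$ each sum has at most two terms, with distinct non-zero values of $n-c$, so the $k_{cn}$ are determined. ∎

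For $q\ge3$, distinct networks can share a generator. This ambiguity is already present under full observation, where it is characterised in [8].

### 4.3 Oligomerisation model

We can now compare the two descriptions exactly. Consider the family
$$
qX\underset{\beta_i}{\overset{\alpha_i}{\rightleftharpoons}}Y_i,\qquad Y_i\rightleftharpoons Y_j,\qquad \varnothing\underset{\delta_i}{\overset{\gamma_i}{\rightleftharpoons}}Y_i,\qquad \varnothing\underset{\zeta}{\overset{\varepsilon}{\rightleftharpoons}}X, \tag{11}
$$
in which a $q$-mer has $m$ conformations and all $m^2+3m+2$ rate constants are positive. The example of [6] is the case $q=2$, $m=1$.

**Corollary 4.4.** *Fix $q,m\ge1$. Within the family (11), the CLE generically identifies every rate constant, globally and up to relabelling. The stationary jump process identifies exactly $2m+2$ independent combinations if $q=1$, and $2m+4$ if $q\ge2$. Near a generic $\theta$, the rate vectors that it cannot distinguish from $\theta$ form a manifold of dimension*
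$$
m(m+1)\quad(q=1),\qquad\qquad(m-1)(m+2)\quad(q\ge2).
$$

*Proof.* The first claim follows from Theorem 4.2. Within (11), the generator determines the rates for every $q$: we have $\beta=u/q$ and $\delta=-G\mathbf 1-\beta$, while $\varepsilon$ and $\zeta$ can be read from $Lx$.

The jump process is irreducible, and is ergodic by Foster's criterion applied to $x+q\sum_iy_i$. By the Cayley–Hamilton theorem, two kernels $H_{qq}$ agree precisely when their derivatives $h_j=\alpha^\intercal G^j\beta$ agree for $0\le j<2m$. By Theorem 3.1, an exhaustive set of identifiable combinations therefore consists of $h_0,\dots,h_{2m-1}$, $a_{q0}$ and $a_{0q}$, together with $\varepsilon$ and $\zeta$ if $q\ge2$.

These functions are rational, so it remains to find one point at which their Jacobian has full rank. Take $G$ diagonal, with distinct entries $-\kappa_i$, and use the coordinates $(p_i,\kappa_i,\alpha_i,\gamma_i,\varepsilon,\zeta)$, where $p_i=\alpha_i\beta_i$. Then $h_j=\sum_ip_i(-\kappa_i)^j$, whose Jacobian in $(p,\kappa)$ is a confluent Vandermonde matrix up to non-zero column factors. With $(p,\kappa)$ fixed, $\alpha_1$ varies $a_{q0}$, while $\gamma_1$ varies $a_{0q}$ alone. The Jacobian is thus block triangular and of full rank. ∎

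The dimension in Corollary 4.4 vanishes only for $m=1$ and $q\ge2$. In this case both descriptions are globally identifiable for all positive rates. The CLE is identifiable because the network is regular. For the jump process, $H_{qq}(t)=\alpha\beta e^{-(\beta+\delta)t}$ and $\alpha=a_{q0}+\int_0^\infty H_{qq}$ give $\alpha$, $\beta$ and $\delta$, after which $a_{0q}$ gives $\gamma$. With the usual noise term $\sqrt{\zeta x}$ for degradation, this strengthens the local conclusion of [6] to a global one, and confirms it for the exact process.

### 4.4 Maturation cascade

The discrepancy does not require a dense network. Consider
$$
\varnothing\xrightarrow{\gamma}Y_1\xrightarrow{\beta_1}\cdots\xrightarrow{\beta_{m-1}}Y_m\xrightarrow{\beta_m}X\xrightarrow{\zeta}\varnothing . \tag{12}
$$
Here $H=0$, so the stationary trajectory of $X$ has the same law as in the network $\varnothing\rightleftharpoons X$. It contains no evidence that the intermediates exist.

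For the CLE, (R1) holds. So does (R2), because $w=\beta_me_m$ and $e_j*e_j=\beta_je_j+\beta_{j-1}e_{j-1}$ for $j\ge2$. Provided that no $\beta_k$ equals a sum $\beta_i+\beta_j$, Theorem 4.2 applies. Among networks with $q\le2$ and at most $m$ intermediates, the CLE then identifies the cascade, including every rate and the order in which the steps occur.

## 5 Truncated moment equations

The proof of Theorem 4.2 uses arbitrarily fine time resolution. One might hope that the artefact disappears for discretely sampled moments, or for a more accurate approximation. We test both possibilities on networks with $q=1$ that are *open*, meaning that every species can be reached from $\varnothing$ and can reach $\varnothing$. Their drift matrix $A$ is stable, and their stationary distribution is a product of Poisson laws with positive means [17].

The Kramers–Moyal truncation of order $N\ge2$ is
$$
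L_N=\sum_r\lambda_r\sum_{k=1}^N\frac{\partial_r^k}{k!},
$$
so that $L_2=L$. This operator does not raise total degree, and acts on leading terms only through $A$. Its eigenvalues on polynomials of degree at most $K$ are therefore sums of at most $K$ eigenvalues of $A$, and zero is a simple eigenvalue. Hence there is a unique linear functional on polynomials with $\langle1\rangle=1$ and $\langle L_N\varphi\rangle=0$ for all $\varphi$. The stationary observed moments of order $n$ are
$$
M_n(t_1,\dots,t_{n-1})=\big\langle x\,e^{t_1L_N}\,x\cdots e^{t_{n-1}L_N}\,x\big\rangle , \tag{13}
$$
where the $t_j$ are successive lags. These are solutions of the moment equations, which, as in [4, 6], take no account of the boundary. They need not be the moments of a process on the orthant.

On polynomials of degree at most $N$, the operator $L_N$ equals the generator of the jump process. The moments of order at most $N$ are therefore exact, and depend only on $(a,H)$. Finitely many further moments identify everything.

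**Theorem 5.1.** *Fix $N\ge2$ and an open set of reactions with $q=1$ and $m\ge1$. Put $K=3N^m$, and let $\theta$ be generic. Let $\tilde\theta$ be any open network with $q=1$ and $\tilde m\le m$. Suppose that $\Delta>0$ satisfies $K\Delta\omega<\pi$, where $\omega$ is the largest imaginary part of an eigenvalue of $A$ or $\tilde A$. If the moments (13) of order at most $K$ agree at all lags in $\Delta\mathbb N_0$, then $\tilde\theta=\theta$ after relabelling.*

*Proof.* In each lag, $M_n-\tilde M_n$ is an exponential polynomial whose exponents have imaginary parts in $(-\pi/\Delta,\pi/\Delta)$. Such a function is zero if it vanishes on $\Delta\mathbb N_0$. Treating one lag at a time, we find that the moments agree at all lags.

Differentiating at zero, and using $L_N1=0$ and $\langle L_N\,\cdot\rangle=0$, we obtain
$$
\langle W1\rangle=\langle\tilde W1\rangle^{\sim} \tag{14}
$$
for every word $W$ in the operators $L_N$ and $x$ with at most $K$ letters $x$.

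For affine $\varphi_1,\dots,\varphi_N$, the commutator $[\cdots[L_N,\varphi_1],\dots,\varphi_N]$ is multiplication by the affine function
$$
\Gamma_N(\varphi_1,\dots,\varphi_N)=\sum_r\lambda_r\prod_{k=1}^N\partial_r\varphi_k .
$$
Generically, (R3) holds and repeated application of $\Gamma_N$ to $\operatorname{span}\{1,x\}$ generates all affine functions (Appendix A.2). Each round increases the dimension until it reaches $m+2$, so $m$ rounds suffice. We obtain a basis $\psi_0=1,\psi_1=x,\psi_2,\dots,\psi_{m+1}$ of the affine functions such that multiplication by each $\psi_i$ is a combination of words with at most $N^m$ letters $x$. Let $\tilde\psi_i$ be the affine functions given by the same iterated commutators for $\tilde\theta$.

For affine functions, $L\psi=L_N\psi$ and $\Gamma(\varphi,\psi)=L_N(\varphi\psi)-\varphi L_N\psi-\psi L_N\varphi$. By (14), the numbers
$$
\langle\psi_i\psi_j\rangle,\qquad\langle\psi_i\,L\psi_j\rangle,\qquad\langle\psi_i\,\Gamma(\psi_j,\psi_k)\rangle
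$$
therefore agree with their counterparts for $\tilde\theta$.

The first array is a Gram matrix under the product Poisson law, and is non-singular. Hence the $\tilde\psi_i$ are linearly independent, and $\tilde m=m$. The map $\Phi\tilde\psi_i=\psi_i$ has the form (9), with $P$ invertible, and preserves the Gram form.

Since $q=1$, the functions $L\psi_j$ and $\Gamma(\psi_j,\psi_k)$ are affine, so they are determined by their inner products with the $\psi_i$. The other two arrays thus give (10) and (5) for affine arguments. Lemma 4.3 shows that $\tilde L=L$ after relabelling, and the rates follow as in the proof of Theorem 4.2. ∎

If both drift matrices have real spectra, as they do for cascades and for networks in detailed balance, then every sampling interval is allowed.

The artefact can be seen directly at third order. For the CLE of (12) with $m=1$ and $\beta_1=\beta$, the stationary third cumulants satisfy
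$$
\begin{aligned}
\beta C_{yyy}&=\gamma, & (\zeta+2\beta)C_{xyy}&=\beta C_{yyy}-2\gamma,\\
(2\zeta+\beta)C_{xxy}&=2\beta C_{xyy}+\gamma, & \zeta C_{xxx}&=\beta C_{xxy}+\gamma ,
\end{aligned}
$$
so that
$$
C_{xxx}=\frac{\gamma}{\zeta}+\frac{\beta\gamma}{(\zeta+2\beta)(2\zeta+\beta)} .
$$
The exact value is $\gamma/\zeta$. All dependence on the maturation rate $\beta$ lies in the approximation error.

## 6 Discussion

Structural identifiability is a property of a model, and it need not pass from an approximation to the process being approximated. The CLE is known to have errors in its moments [18] and in its thermodynamics [19]. Our results show that approximation errors can also separate parameter sets that are exactly equivalent. Together with the examples of [8], this means that neither description is in general at least as identifiable as the other. Conditions (R1)–(R3) do not involve the system volume, so the discrepancy persists however large the molecule numbers are.

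The cause is the way in which each description reveals a propensity. The jump process provides finitely many reaction events in a finite time, and so only a noisy estimate of their rate. A Langevin path provides the rate exactly, through its quadratic variation. That rate is itself an Itô process, whose quadratic variation reveals the next layer of the network. Real data contain no such hierarchy. Their law is constant along the manifolds of Corollary 4.4, so no estimator can be consistent at two different points of one manifold.

For the networks considered here, observed at rest or at stationarity, the remedy is to assess identifiability and report estimates in terms of $(a,H)$. Any approximation constructed only from the delay description, for instance along the lines of [20], inherits the correct invariance.

Our analysis has limitations. We treat one observed species and hidden species that are intermediates, so catalytic reactions such as translation are not covered. Condition (R1) excludes closed systems, including standard ion channel models. Non-Poisson initial conditions for the intermediates may allow the jump process to reveal more than it does in Theorem 3.1. We also do not expect the order $3N^m$ to be sharp, and we have not quantified how strongly the spurious information affects a likelihood based on finite data.

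## A Appendix

### A.1 Necessity in Theorem 3.1

Consider first a rested initial condition. Before the first downward jump of $X$, no return is pending in the delay description. Up to and including that jump, $X$ is therefore a Markov chain that moves by $+\ell$ and $-\ell$ at the respective rates
$$
U_\ell(x)=\sum_ca_{c,c+\ell}(x)_c,\qquad D_\ell(x)=\sum_{c\ge\ell}a_{c,c-\ell}(x)_c+(x)_\ell\sum_{n\ge1}\int_0^\infty H_{\ell n}(t)\,\mathrm dt .
$$
Since some $a_{0n}>0$, infinitely many states are reached with positive probability by upward jumps alone. The law of $X$ thus determines the polynomials $U_\ell$ and $D_\ell$.

If $D_\ell=0$, then $H_{\ell n}=0$ for all $n$. Otherwise, choose such a state $x\ge q$ and condition on the first downward jump being $x\to x-\ell$. This jump schedules a return of size $n$ after time $t$ with density
$$
\rho_n(t)=(x)_\ell H_{\ell n}(t)/D_\ell(x).
$$
Put $S(t)=1-\sum_n\int_0^t\rho_n$ and $\Lambda=\sum_j(U_j+D_j)(x-\ell)$. The probability of no further jump within time $t$ is $e^{-\Lambda t}S(t)$. The next jump is $+n$ and occurs after time $t$ with density
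$$
e^{-\Lambda t}\big(U_n(x-\ell)S(t)+\rho_n(t)\big).
$$
The law therefore determines $S$, then $\rho_n$, and hence $H$. The $a_{cn}$ follow by expanding $U_\ell$ and $D_\ell$ in falling factorials.

Now suppose that the process is ergodic and stationary, and condition on $X=0$ throughout $[0,t]$. This event is the intersection of two independent events:

1. $X(0)=0$, and no molecule present initially releases $X$ by time $t$;
2. no reaction $\varnothing\to nX$ fires, and no molecule created from $\varnothing$ after time zero releases $X$, by time $t$.

The probability of the first event is at least the stationary probability of the empty state, which is positive. The probability that some initial molecule remains at time $t$ tends to zero, so it also does so conditionally.

By Poisson marking, the molecules created from $\varnothing$ that remain at time $t$ are independent of both events. Their counts are independent Poisson variables with mean vector $\int_0^te^{G^\intercal s}b_0\,\mathrm ds\to\bar y$. The conditional state at time $t$ thus converges in total variation to the rested initial condition with $X=0$. By the Markov property, the stationary law of $X$ determines its law from that initial condition, and the first part applies. ∎

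### A.2 Genericity

Fix a set of reactions. Condition (R3) is the non-vanishing of the determinant of a Sylvester operator, which is polynomial in the rates. If (R2) holds at one point, then $m$ iterated expressions in $w$, $*$ and $u\circ{}$ are independent there, and their determinant is a non-zero polynomial. The same reasoning applies to generation under $\Gamma_N$. It therefore suffices to verify these conditions at one point, at which some rates may be zero.

For each $Y_i$, retain the first reaction on a shortest path to a complex $nX$ with $n\ge1$, and give it rate $\kappa_i$. Set all other rates to zero. The retained reactions form a forest. We call $i$ a *root* if its reaction is $Y_i\to n_iX$, and a *child* of $j$ if its reaction is $Y_i\to Y_j$. Choose distinct $\kappa_i\in(1,2)$ such that the numbers $n_i\kappa_i$ are also distinct among the roots.

After reordering, $G$ is triangular with eigenvalues $-\kappa_i$. Since $\kappa_i+\kappa_j>2>\kappa_k$, condition (R3) holds.

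The vectors $u$ and $w$ are supported on the roots, with entries $n_i\kappa_i$ and $n_i^2\kappa_i$. By a Vandermonde argument, repeated multiplication of $w$ by $u$ shows that $e_i\in V$ for every root $i$. Now suppose that $e_j\in V$. Then $V$ contains
$$
e_j*e_j-\kappa_je_j=\sum_{i\text{ child of }j}\kappa_ie_i .
$$
On vectors supported on the children of $j$, the map $f\mapsto e_j*f$ multiplies $f_i$ by $-\kappa_i$. A second Vandermonde argument gives $e_i\in V$ for every child $i$ of $j$, and (R2) follows by induction.

For $q=1$, the same induction applies to $\Gamma_N$. Write $y_0=x$ and $\kappa_0=0$, and regard the roots as the children of $0$. For $f$ supported on the children of $j$,
$$
\Gamma_N(y_j,\dots,y_j)=(-1)^N\kappa_jy_j+\sum_{i\text{ child of }j}\kappa_iy_i,\qquad
\Gamma_N(y_j,\dots,y_j,f\cdot y)=-\sum_{i\text{ child of }j}\kappa_if_iy_i .
$$
Every $y_i$ is therefore generated from $x$. ∎
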